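# Private KL-Regularized RLHF Faster than Reward Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning from human feedback (RLHF) with KL regularization when the preference labels are $\epsilon$-locally differentially private. For a general reward class with covering numbers $\mathcal N(\tau)$, Wu, Thareja, Vepakomma and Orabona (2025) bound the suboptimality gap by a single-policy concentrability coefficient times a term of order $\log\mathcal N(\tau)/n+\tau$. Under the same assumptions, we show that only the non-convexity of the class must be paid for in full. The remaining cost is of order $n^{-1}\int_\tau^1u\log\mathcal N(u)\,du+\tau^4$.

For a convex class with $\log\mathcal N(u)\le u^{-p}$ and $\epsilon\le1$, the factor multiplying concentrability improves from $\epsilon^{-2}n^{-1/(p+1)}$ to $1/(\epsilon^2n)$ if $p<2$, and to $(\epsilon^2n)^{-4/(p+2)}$ if $p>2$. Both are polynomially smaller than the minimax squared error of reward regression at that entropy. Lower bounds valid for every local mechanism show that these exponents are optimal and that they fail without convexity.

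## 1 INTRODUCTION

RLHF aligns a language model by maximizing a learned reward while penalizing departure from a reference policy $\pi_{\rm ref}$. For prompts $s\sim d_0$, true reward $r^*$ and inverse temperature $\beta>0$, the objective and the suboptimality gap are

$$
J(\pi)=\mathbb E_{(s,a)\sim d_0\times\pi}\Big[r^*(s,a)-\beta^{-1}\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\Big],\qquad \mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi),
$$

where $\pi^*$ maximizes $J$. Preferences can be sensitive, so each labeler may randomize their label before releasing it.

Wu et al. (2025) analyzed this problem for a class $\mathcal F$ of rewards with values in $[0,B]$. With $n$ private comparisons, their offline theorem gives, with probability $1-\delta$,

$$
\mathrm{SubOpt}(\hat\pi)=O\Big(\beta D^2_{\pi^*}\,\kappa\Big(\frac{\log(\mathcal N_{\mathcal F}(\tau)/\delta)}{n}+\tau\Big)\Big),\qquad \kappa:=e^{2B}\Big(\frac{e^\epsilon+1}{e^\epsilon-1}\Big)^2. \tag{1}
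$$

Here $D^2_{\pi^*}$ is a single-policy concentrability coefficient. (Their statement has $e^B$ in place of $e^{2B}$; see Remark 4.6.)

The proof of (1) bounds the regression error of a fitted reward and transfers it to $\pi^*$. Such an argument cannot produce a factor below the regression error. However, $D^2_{\pi^*}$ already grows with the richness of $\mathcal F$, so the product may charge for that richness twice. This raises two questions.

*1. Can the factor multiplying concentrability be smaller than the error of reward regression?*

*2. What is its optimal dependence on the size of the reward class?*

Our contributions are as follows.

- **Upper bound for every class.** We introduce a convex covering number $\mathcal M_{\mathcal F}\le\mathcal N_{\mathcal F}$, which equals one for convex classes. Theorem 4.1 pays $\log\mathcal M_{\mathcal F}$ in full and pays for $\mathcal N_{\mathcal F}$ only through $\int_\tau^1u\log\mathcal N_{\mathcal F}(u)\,du$. It implies (1), requires no burn-in, and also covers non-private labels.
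- **Fourth-moment reward estimation.** The main tool is an estimator whose fourth-moment error is controlled by this integral, for every class and every data distribution (Lemma B.2).
- **Lower bounds.** Theorem 4.5 shows that the resulting exponents are optimal in the worst case over classes.

The table gives the factor multiplying $\beta D^2_{\pi^*}$ when $\log\mathcal N_{\mathcal F}(u)\le u^{-p}$, $D^2_{\pi^*}\ge1$ and $\delta$ is constant. Throughout, $\bar n:=n/\kappa$.

| Class | Bound (1) | Theorem 4.1 | Lower bound |
|---|---|---|---|
| convex, $p<2$ | $\kappa n^{-1/(p+1)}$ | $1/\bar n$ | $1/\bar n$ |
| convex, $p=2$ | $\kappa n^{-1/3}$ | $(\log\bar n)/\bar n$ | $1/\bar n$ |
| convex, $p>2$ | $\kappa n^{-1/(p+1)}$ | $\bar n^{-4/(p+2)}$ | $(\bar n\log\bar n)^{-4/(p+2)}$ |
| arbitrary | $\kappa n^{-1/(p+1)}$ | $\bar n^{-2/(p+2)}$ | $\bar n^{-2/(p+2)}$ |

The last row is the classical regression rate (Yang and Barron, 1999). The new phenomenon is in the first three rows.

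## 2 RELATED WORK

**Non-Private Offline KL-regularized RLHF.** Zhao et al. (2024) obtained $1/n$ rates under all-policy coverage. Zhao et al. (2025) introduced the pessimistic analysis under $D^2_{\pi^*}$ on which (1) builds. Both bounds multiply coverage by a log covering number. Ji et al. (2026) observed that this product is loose for tabular bandits with observed rewards, and removed the extra factor with per-arm bonuses. We treat general classes, with rewards seen only through a nonlinear link.

**Private RLHF.** Chowdhury et al. (2024) and Zhou et al. (2025) study linear rewards under label privacy. Weng et al. (2026) analyze private and robust alignment through uniform convergence, and Cho and Sun (2026) study private reward modeling. For general classes under $D^2_{\pi^*}$, we know of no earlier bound below the regression rate, with or without privacy.

**Estimation of Functionals.** Pointwise confidence bounds are given by Jun et al. (2021) for linear logistic models and by Kayal et al. (2025) for kernel preference models. Our algorithm draws on several established ideas:

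- minimax linear weights for convex classes (Donoho, 1994) and their unions (Cai and Low, 2004; Juditsky and Nemirovski, 2020);
- the use of such weights to correct a pilot estimate (Hirshberg and Wager, 2021);
- estimation by pairwise tests (Birgé, 2006) and comparison across scales (Lepskii, 1991);
- robust averaging (Catoni, 2012).

Our lower bound hides a perturbation with a second-order effect, as in Robins et al. (2009) and Balakrishnan et al. (2023). Here it must also fit inside a convex class of prescribed entropy.

## 3 PRELIMINARY

### 3.1 Offline KL-regularized RLHF

The prompt set $\mathcal S$ and response set $\mathcal A$ are countable. Comparisons $x_i=(s_i,a_i^1,a_i^2)$ are i.i.d. from $\mu=d_0\times\pi_{\rm ref}\times\pi_{\rm ref}$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$.

Let $\Delta_r(x)=r(s,a^1)-r(s,a^2)$, $f^*=\Delta_{r^*}$ and $\sigma(y)=1/(1+e^{-y})$. The Gibbs policy of $r$ is $\pi_r\propto\pi_{\rm ref}e^{\beta r}$, and $\pi^*=\pi_{r^*}$. The map $\mathrm{clip}_b$ is projection onto $[-b,b]$. The letter $C$ denotes an absolute constant that may change between occurrences.

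**Assumption 3.1 (Bradley–Terry model and realizability).** Labels $y_i\in\{-1,1\}$ are drawn independently with $\mathbb P(y_i=1\mid x_i)=\sigma(f^*(x_i))$, and $r^*\in\mathcal F\subset(\mathcal S\times\mathcal A\to[0,B])$.

Preferences identify rewards only up to a function of the prompt. We therefore set

$$
r^\circ(s,a)=r(s,a)-\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|s)}r(s,a'),\qquad \|r\|^2=\mathbb E_{d_0\times\pi_{\rm ref}}(r^\circ)^2=\tfrac12\|\Delta_r\|_\mu^2 .
$$

**Definition 3.2 (Single-policy concentrability).** For $\lambda\ge0$, with $0/0=0$, let

$$
D_\lambda^2(s,a)=\sup_{g,h\in\mathcal F}\frac{(g^\circ(s,a)-h^\circ(s,a))^2}{\|g-h\|^2+\lambda},\qquad D^2_{\pi^*}(\lambda)=\mathbb E_{d_0\times\pi^*}D^2_\lambda(s,a).
$$

Write $D^2_{\pi^*}=D^2_{\pi^*}(0)$, so that $D^2_{\pi^*}(\lambda)\le D^2_{\pi^*}$.

**Remark 3.3.** The definition printed in Wu et al. (2025) minimizes over a shift $b(s)$ separately at each $(s,a)$, which would make it zero. We fix the shift to the $\pi_{\rm ref}$-mean, as their reward estimation lemma does. Like their bonus, our algorithm uses $d_0$.

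**Definition 3.4 (Covering numbers).** $\mathcal N_{\mathcal F}(u)$ is the least size of a subset of $\mathcal F$ that is a $u$-net of $\mathcal F$ in $\|\cdot\|_\infty$.

For $\zeta\ge0$, the *convex covering number* $\mathcal M_{\mathcal F}(\zeta)$ is the least $M$ for which there are convex sets $K_1,\dots,K_M$ such that $\mathcal F\subset\bigcup_iK_i$ and each member of $\bigcup_iK_i$ is within $\|\cdot\|_\infty$-distance $\zeta$ of a member of $\mathcal F$.

Balls are convex, so $\mathcal M_{\mathcal F}(\zeta)\le\mathcal N_{\mathcal F}(\zeta)$. If $\mathcal F$ is convex, then $\mathcal M_{\mathcal F}(0)=1$.

### 3.2 Privacy in Human Feedback

A label randomizer with output laws $Q_+$ and $Q_-$ is $\epsilon$-locally differentially private ($\epsilon$-LDP) if $Q_\pm\le e^\epsilon Q_\mp$. We use randomized response, which reports $z=y$ with probability $\alpha=e^\epsilon/(e^\epsilon+1)$ and $z=-y$ otherwise.

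Let $\gamma=2\alpha-1$, so that $\kappa=e^{2B}/\gamma^2$. The rescaled report $\tilde y=\frac12+\frac z{2\gamma}$ satisfies

$$
\mathbb E[\tilde y\mid x]=\sigma(f^*(x)),\qquad |\tilde y-P|\le1/\gamma\quad\text{for all }P\in[0,1]. \tag{2}
$$

The non-private case is $\gamma=1$.

## 4 OFFLINE PRIVATE KL-REGULARIZED RLHF WITH DEBIASED PESSIMISM

We first present the algorithm and its guarantee, and then the lower bounds.

### 4.1 Algorithm and Upper Bound

Fix $n\ge2$, $\delta\in(0,1)$, $\tau\in(0,1/40]$ and $\zeta\ge0$ such that $\mathcal N_{\mathcal F}(\tau)$ and $M=\mathcal M_{\mathcal F}(\zeta)$ are finite. Let $K_1,\dots,K_M$ be as in Definition 3.4, let $q=\lceil\log(2M/\delta)\rceil$, and define

$$
\mathcal E=\frac\kappa n\Big(q+\int_\tau^1u\log\mathcal N_{\mathcal F}(u)\,du\Big)+\zeta^2+\tau^4,\qquad \Gamma(s,a)=\sqrt{\mathcal E}\,D_{\mathcal E}(s,a)+\zeta .
$$

For each $(s,a)$ and $i,k\le M$, Lemma B.3 provides a number $c_{ik}$ and a function $w_{ik}$ with $\|w_{ik}\|_\mu\le D_{\mathcal E}(s,a)$ such that

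$$
\begin{aligned}
c_{ik}+\langle w_{ik},\Delta_r\rangle_\mu&\ge r^\circ(s,a)&&\text{for all }r\in K_i,\\
c_{ik}+\langle w_{ik},\Delta_r\rangle_\mu&\le r^\circ(s,a)+4\Gamma(s,a)&&\text{for all }r\in K_k.
\end{aligned}\tag{3}
$$

These objects do not depend on the data.

**Algorithm 1: Debiased Private Pessimistic KL-Regularized RLHF**

Take disjoint sets $I_1,I_2$ of $m=\lfloor n/2\rfloor$ samples each. Let $u_j=2^{-j}/20$, and let $L$ be the largest $j\ge0$ with $u_j\ge2\tau$.

1. **Test at each scale.** For $j=0,\dots,L$, let $\mathcal G_j$ consist of the functions $\Delta_r$ with $r$ in a smallest $u_j$-net. For $f,g\in\mathcal G_j$ put
$$
v_{fg}=(\sigma(f)-\sigma(g))\,\mathbf 1\{|f-g|>20u_j\},\qquad T_{fg}=\sum_{l\in I_1}v_{fg}(x_l)\Big(\tilde y_l-\frac{\sigma(f(x_l))+\sigma(g(x_l))}2\Big).
$$
Choose $f_j\in\mathcal G_j$ to minimize the score $\max\{\|v_{fg}\|_\mu^2:g\in\mathcal G_j,\ T_{fg}\le0\}$.

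2. **Combine the scales.** Set $\tilde f_0=f_0$ and $\tilde f_j=\tilde f_{j-1}+\mathrm{clip}_{66u_j}(f_j-\tilde f_{j-1})$. The pilot is $\tilde f=\tilde f_L$.

3. **Debias.** For $l\in I_2$ put
$$
U_l=\tilde f(x_l)+\frac{\tilde y_l-\sigma(\tilde f(x_l))}{\sigma'(\tilde f(x_l))}.
$$
For each $(s,a)$, with $t=q\,(4\beta+1/\Gamma(s,a))$, compute
$$
\hat m_{ik}=\frac1t\sum_{l\in I_2}\mathrm{clip}_1\Big(\frac{t\,w_{ik}(x_l)U_l}m\Big),\qquad \bar r(s,a)=\max_i\min_k\,(c_{ik}+\hat m_{ik}).
$$
If $\Gamma(s,a)=0$, use $\hat m_{ik}=0$.

4. **Apply pessimism.** Set $\hat r=\bar r-c_0(\Gamma+\beta\Gamma^2)$, where $c_0$ is an absolute constant fixed in the proof. Return $\hat\pi=\pi_{\hat r}$.

**Theorem 4.1 (Suboptimality gap upper bound).** Under Assumption 3.1, for every $\epsilon>0$ and $\beta>0$, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\hat\pi)\le C\beta\big(D^2_{\pi^*}(\mathcal E)\,\mathcal E+\zeta^2\big).
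$$

In particular, if $\mathcal F$ is convex, the choice $\zeta=0$ gives

$$
\mathrm{SubOpt}(\hat\pi)\le C\beta D^2_{\pi^*}\Big[\frac\kappa n\Big(\log\frac2\delta+\int_\tau^1u\log\mathcal N_{\mathcal F}(u)\,du\Big)+\tau^4\Big].
$$

**Proof sketch:** The variable $U_l$ is unbiased for $f^*(x_l)$ up to a remainder of order $(\tilde f-f^*)^2$. Since the weights are controlled only in $L^2$, we need the fourth moment of $\tilde f-f^*$. An ordinary regression bound gives no gain here, because the error might be large on a small set.

The tests at scale $u$ ignore small disagreements. They locate $f^*$ to within $O(u)$ outside a set of probability about $\kappa\log\mathcal N_{\mathcal F}(u)/(nu^2)$. Clipping prevents finer scales from undoing this. Scale $u$ therefore contributes about $\kappa u^2\log\mathcal N_{\mathcal F}(u)/n$ to the fourth moment.

Finally, the penalty $\beta\Gamma^2$ controls the exponential moment of the error at each $(s,a)$. This avoids any union bound over prompts and responses. The full proof is in Appendix B.

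**Corollary 4.2 (Polynomial entropy).** Let $p>0$, $0\le p'\le p$ and $\bar n\ge2$. Suppose $\log\mathcal N_{\mathcal F}(u)\le Au^{-p}$ and $\log\mathcal M_{\mathcal F}(u)\le Au^{-p'}$ on $(0,1)$. Take $\zeta=\bar n^{-1/(p'+2)}$ and $\tau=\bar n^{-1/(p+2)}/40$. Then, with probability at least $1-\delta$,

$$
\mathrm{SubOpt}(\hat\pi)\le C_{A,p}\,\beta\,(1+D^2_{\pi^*})\Big(\frac{\log(2/\delta)}{\bar n}+\bar n^{-2/(p'+2)}+\bar n^{-4/(p+2)}\Big),
$$

where the last term is multiplied by $\log\bar n$ if $p=2$.

This follows by evaluating the integral in $\mathcal E$. Every class admits $p'=p$, and convex classes admit $p'=0$.

**Remark 4.3 (Comparison with prior work for the upper bound).** For any class, the choice $\zeta=\tau$ gives $\mathcal E=O(\kappa\log(2\mathcal N_{\mathcal F}(\tau)/\delta)/n+\tau^2)$. Thus Theorem 4.1 implies (1) for $\delta\le1/2$ and $\tau\le\min\{1/40,D^2_{\pi^*}\}$. It also remains informative when $D^2_{\pi^*}=\infty$.

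**Remark 4.4 (Examples).** Take $B=1$ and constant $\delta$.

*Ensembles.* Let $\mathcal S\times\mathcal A$ be finite and put $\ell_0=\log(2|\mathcal S||\mathcal A|)$. Let $\mathcal F$ consist of all averages of $k$ members, with repetition, of a dictionary of $N\ge2$ reward models. This class is not convex. By Lemma A.3, however, $\mathcal M_{\mathcal F}(\sqrt{\ell_0/k})=1$ and $\log\mathcal N_{\mathcal F}(u)=O(\ell_0u^{-2}\log N)$. For all $k\ge\bar n\ge2$ we get $\mathcal E=O(\ell_0\log N\log\bar n/\bar n)$. The same entropy bound in (1) gives order $n^{-1/3}$.

*Lipschitz rewards.* For rich classes, $D^2_{\pi^*}(\lambda)$ grows as $\lambda$ decreases, and this affects the final rate. Take one prompt, a uniform $\pi_{\rm ref}$ on a regular grid of $[0,1]$, and all 1-Lipschitz rewards. A centered difference of height $y$ has squared norm $\Omega(y^3)$, so $D^2_\lambda=O(\lambda^{-1/3})$. Theorem 4.1 gives $O(\beta\bar n^{-2/3})$ for every grid size and every $\beta$. Using the regression error in place of $\mathcal E$ gives only $O(\beta\bar n^{-4/9})$.

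### 4.2 Lower Bound Analysis

In the next theorem, each label may pass through any $\epsilon$-LDP randomizer, chosen using all the comparisons and the earlier reports. The learner knows $d_0$, $\pi_{\rm ref}$ and $\mathcal F$.

**Theorem 4.5 (Suboptimality gap lower bound).** For each $p>0$ there are $c_p,n_p>0$ with the following property. Let $\epsilon\in(0,1]$, $B\ge5$, $\Lambda\ge1$ and $\bar n\ge n_p$. Consider any of these cases:

- **(a)** $\mathsf R=1/\bar n$, with convex classes;
- **(b)** $\mathsf R=(\bar n\log\bar n)^{-4/(p+2)}$ and $p\ge2$, with convex classes;
- **(c)** $\mathsf R=\bar n^{-2/(p+2)}$, with finite classes.

If $4\log n\le\beta\le(\Lambda\mathsf R)^{-1/2}$, then there are $d_0$, $\pi_{\rm ref}$ and a class $\mathcal F$ of the stated type such that:

1. $\log\mathcal N_{\mathcal F}(u)\le u^{-p}$ on $(0,1)$, and $D^2_{\pi^*}\le9\Lambda$ for every $r^*\in\mathcal F$;
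2. for every mechanism and learner, some $r^*\in\mathcal F$ satisfies
$$
\mathbb P\big(\mathrm{SubOpt}(\hat\pi)\ge c_p\,\beta\Lambda\mathsf R\big)\ge0.4 .
$$

**Proof sketch:**

- *Step 1:* Each prompt has two common responses, which generate the data, and two rare responses, which $\pi^*$ favors.
- *Step 2:* We perturb the preference probabilities by amounts proportional to $\pm\eta$ along an unknown codeword. The average probability is unchanged, but the average reward gap moves by order $\eta^2$.
- *Step 3:* We tie the rare rewards to that average in the convex case, and to the presence of a perturbation in the finite case. A good policy would then detect the perturbation, which the private data cannot do.

**Remark 4.6 (Discussion of the parameters).** Use case (c) with exponent $p'$, or case (a) if $p'=0$, together with case (b) when $p\ge2$. This shows that the exponent $\min\{2/(p'+2),4/(p+2)\}$ in Corollary 4.2 is optimal for every pair $(p,p')$. The upper limit on $\beta$ is the fast-rate regime, as in the first branch of the lower bound of Wu et al. (2025).

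The proof of case (a) uses only two rewards. It therefore shows that $e^{2B}$ in (1) cannot be replaced by $e^B$ when $\epsilon\le1$. In Step 1 of the reward estimation lemma of Wu et al., a lower bound on $\sigma'$ multiplies a squared difference without being squared. Squaring it gives the factor in (1).

## 5 CONCLUSION

In private KL-regularized RLHF, the factor multiplying concentrability can be polynomially smaller than the error of reward regression. We bounded it for every reward class by a convex covering number and an entropy integral, and determined the optimal exponents under polynomial entropy.

Algorithm 1 is not computationally efficient in general. The lower bounds are worst-case over classes, require $\beta\ge4\log n$ and $\epsilon\le1$, and leave a logarithmic gap for convex classes with $p\ge2$. We have not addressed the online setting.

# Appendix

## A Useful Lemmas

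**Lemma A.1.** We have $\sigma'\ge e^{-B}/4$ on $[-B,B]$. For all real $x,y$,

$$
1-e^{-|y|}\le\frac{|\sigma(x+y)-\sigma(x)|}{\sigma'(x)}\le e^{|y|}-1,\qquad \Big|\frac{\sigma(x+y)-\sigma(x)}{\sigma'(x)}-y\Big|\le\frac{y^2e^{|y|}}2 .
$$

*Proof.* The first claim follows from $1/\sigma'(x)=e^x+2+e^{-x}$. Since $|\sigma''|\le\sigma'$, we have $e^{-|y|}\le\sigma'(x+y)/\sigma'(x)\le e^{|y|}$. Integration and Taylor's theorem give the rest. ∎

**Lemma A.2.** For every policy, $\mathrm{SubOpt}(\pi)=\beta^{-1}\mathbb E_s\mathrm{KL}(\pi(\cdot|s)\|\pi^*(\cdot|s))$. Let $\ell(y)=e^y-1-y$. If $r$ is bounded and $\xi=r-(r^*)^\circ$, then

$$
\mathrm{SubOpt}(\pi_r)\le\beta^{-1}\,\mathbb E_{d_0\times\pi^*}\,\ell(2\beta\xi).
$$

*Proof.* The identity follows by substituting $\pi^*\propto\pi_{\rm ref}e^{\beta r^*}$ into $J$. Fix $s$ and let $\psi(y)=\log\mathbb E_{\pi^*}e^{y\beta\xi}$. Since $\pi_r\propto\pi^*e^{\beta\xi}$ and $\psi$ is convex,

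$$
\mathrm{KL}(\pi_r\|\pi^*)=\psi'(1)-\psi(1)\le\psi(2)-2\psi(1).
$$

Now use $\psi(2)\le\mathbb E_{\pi^*}e^{2\beta\xi}-1$ and $\psi(1)\ge\beta\mathbb E_{\pi^*}\xi$. ∎

**Lemma A.3 (Maurey's argument; see Pisier, 1981).** Let $G\subset\mathbb R^d$ be finite, with each coordinate ranging over an interval of length $w$. Every point of its convex hull is within $\|\cdot\|_\infty$-distance $w\sqrt{\log(2d)/k}$ of an average of $k$ members of $G$.

*Proof.* Draw $k$ members independently from the mixing weights. By Hoeffding's inequality, their average fails with probability at most $2de^{-2\log(2d)}<1$. ∎

**Lemma A.4 (cf. Kairouz et al., 2016).** Every $\epsilon$-LDP label randomizer is a post-processing of randomized response.

*Proof.* On report $z=\pm1$, draw from $Q'_\pm=(\alpha Q_\pm-(1-\alpha)Q_\mp)/\gamma$. Privacy makes these probability measures, and $\alpha Q'_\pm+(1-\alpha)Q'_\mp=Q_\pm$. ∎

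**Lemma A.5 (Sion, 1958).** Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $\Phi:X\times Y\to\mathbb R$ is affine and continuous in each variable, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.

## B Proofs of Section 4

We first analyze one scale, then the pilot, and then the weights. Put

$$
\delta_j=2^{-j-2}\delta,\qquad \rho_j=\frac{64\log(\mathcal N_{\mathcal F}(u_j)/\delta_j)}{\gamma^2m}.
$$

**Lemma B.1 (One scale).** With probability at least $1-\delta_j$, there are a set $Z_j$ of comparisons and a function $v_j$ with $\|v_j\|_\mu^2\le\rho_j$ such that:

- outside $Z_j$, we have $|f_j-f^*|\le22u_j$;
- on $Z_j$, we have $|v_j|\ge5u_je^{-B}$ and $|\sigma(f_j)-\sigma(f^*)|\le\frac54|v_j|$.

*Proof.* Fix $g^*\in\mathcal G_j$ with $\|g^*-f^*\|_\infty\le2u_j$. Let $g\in\mathcal G_j$ and $v=v_{g^*g}$. Since $u_j\le1/20$, Lemma A.1 gives, wherever $v\ne0$,

$$
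|\sigma(f^*)-\sigma(g^*)|\le\tfrac52u_j\,\sigma'(g^*),\qquad |v|\ge(1-e^{-20u_j})\,\sigma'(g^*)\ge10u_j\,\sigma'(g^*).
$$

Hence

$$
|\sigma(f^*)-\sigma(g^*)|\le|v|/4\quad\text{wherever }v\neq0. \tag{4}
$$

Let $X$ be one summand of $T_{g^*g}$. By (2) and (4),

$$
\mathbb E[X\mid x]=v\big(v/2+\sigma(f^*)-\sigma(g^*)\big)\ge v^2/4,\qquad |X|\le|v|/\gamma\le1/\gamma .
$$

The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ then gives $\mathbb Ee^{-\gamma^2X/8}\le1-\gamma^2\|v\|_\mu^2/64$. Therefore

$$
\mathbb P(T_{g^*g}\le0)\le\exp(-m\gamma^2\|v\|_\mu^2/64).
$$

By a union bound, the score of $g^*$ is at most $\rho_j$ with probability at least $1-\delta_j$. On this event the score of $f_j$ is also at most $\rho_j$. Since $T$ is antisymmetric, one of $T_{f_jg^*}$ and $T_{g^*f_j}$ is nonpositive. In either case $v_j:=v_{g^*f_j}$ satisfies $\|v_j\|_\mu^2\le\rho_j$.

Take $Z_j=\{|f_j-g^*|>20u_j\}$. The first claim is the triangle inequality. The second follows from $\sigma'\ge e^{-B}/4$ and (4). ∎

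**Lemma B.2 (Remainder of the pilot).** Let

$$
R=\tilde f+\frac{\sigma(f^*)-\sigma(\tilde f)}{\sigma'(\tilde f)}-f^* .
$$

There is an absolute constant $C_1$ such that, with probability at least $1-\delta/2$,

$$
\|R\|_\mu\le C_1\sqrt{\mathcal E}\qquad\text{and}\qquad\mathbb E_\mu\min\{(\tilde f-f^*)^4,1\}\le C_1^2\,\mathcal E .
$$

*Proof.* Work on the event that Lemma B.1 holds at all scales. It has probability at least $1-\delta/2$, and on it

$$
\mu(Z_j)\le\frac{e^{2B}\rho_j}{25u_j^2}.
$$

Each $\tilde f_j(x)$ lies between $\tilde f_{j-1}(x)$ and $f_j(x)$, so $|\tilde f|\le B$.

If $x\notin Z_0\cup\dots\cup Z_j$, then $\tilde f_j(x)=f_j(x)$. Indeed, $|f_i(x)-f_{i-1}(x)|\le22u_i+22u_{i-1}=66u_i$ for $1\le i\le j$, so no clipping occurs up to scale $j$. We now distinguish three cases.

*Case 1: $x$ lies in no $Z_j$.* Then $|\tilde f-f^*|\le22u_L\le88\tau$. Lemma A.1 gives $|R|\le C\tau^2$.

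*Case 2: the first set containing $x$ is $Z_j$, with $j\ge1$.* Then

$$
|\tilde f-f^*|\le22u_{j-1}+66\sum_{i\ge j}u_i\le176u_j\le5 .
$$

Lemma A.1 gives $|R|\le Cu_j^2$.

*Case 3: $x\in Z_0$.* We have $|\tilde f-f_0|\le66\sum_{i\ge1}u_i\le4$. Passing through $f_0$ and using Lemma A.1,

$$
|\tilde f-f^*|\le4+4e^B|\sigma(f_0)-\sigma(f^*)|,\qquad \frac{|\sigma(f^*)-\sigma(\tilde f)|}{\sigma'(\tilde f)}\le e^4+4e^B|\sigma(f_0)-\sigma(f^*)| .
$$

On $Z_0$, Lemma B.1 gives $e^B|v_0|\ge1/4$ and $|\sigma(f_0)-\sigma(f^*)|\le\frac54|v_0|$. Hence $|R|\le Ce^B|v_0|$.

Recall that $u_0$ is a constant. Summing the three cases, both $\|R\|_\mu^2$ and the truncated fourth moment are at most

$$
C\tau^4+Ce^{2B}\sum_{j=0}^Lu_j^2\rho_j\le C\tau^4+\frac{C\kappa}n\Big(q+\sum_{j=0}^Lu_j^2\log\mathcal N_{\mathcal F}(u_j)\Big).
$$

Since $\mathcal N_{\mathcal F}$ is nonincreasing,

$$
u_j^2\log\mathcal N_{\mathcal F}(u_j)\le\frac83\int_{u_j/2}^{u_j}u\log\mathcal N_{\mathcal F}(u)\,du .
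$$

These intervals lie in $[\tau,1]$ and have disjoint interiors, which completes the proof. ∎

**Lemma B.3 (Weights).** For each $(s,a)$ and $i,k\le M$, there are $c_{ik}$ and $w_{ik}$ with $\|w_{ik}\|_\mu\le D_{\mathcal E}(s,a)$ satisfying (3).

*Proof.* Write $D=D_{\mathcal E}(s,a)$ and $\Gamma=\Gamma(s,a)$. Given $g\in K_i$ and $h\in K_k$, choose $g',h'\in\mathcal F$ within $\zeta$ of them. Definition 3.2 and $\zeta\le\sqrt{\mathcal E}$ give

$$
\begin{aligned}
g^\circ(s,a)-h^\circ(s,a)&\le D\big(\|g'-h'\|+\sqrt{\mathcal E}\big)+4\zeta\\
&\le D\big(\|g-h\|+3\sqrt{\mathcal E}\big)+4\zeta\ \le\ D\|\Delta_g-\Delta_h\|_\mu+4\Gamma .
\end{aligned}
$$

Apply Lemma A.5 to the weakly compact ball $\{\|w\|_\mu\le D\}$, the set $K_i\times K_k$ with the sup norm, and

$$
\Phi(w,(g,h))=g^\circ(s,a)-h^\circ(s,a)-\langle w,\Delta_g-\Delta_h\rangle_\mu .
$$

The previous display says that $\sup_{g,h}\min_w\Phi\le4\Gamma$. Hence some $w_{ik}$ in the ball has $\Phi(w_{ik},\cdot)\le4\Gamma$ on all of $K_i\times K_k$. Then (3) holds with

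$$
c_{ik}=\sup_{g\in K_i}\big[g^\circ(s,a)-\langle w_{ik},\Delta_g\rangle_\mu\big].\qquad∎
$$

### Proof of Theorem 4.1

Condition on the samples in $I_1$, and assume the event of Lemma B.2. By (2) and Lemma A.1,

$$
\mathbb E[U_l\mid x_l]=f^*(x_l)+R(x_l),\qquad |U_l|\le B+4e^B/\gamma\le5\sqrt\kappa .
$$

**Step 1: Noise at one pair.** Fix $(s,a)$ with $\Gamma=\Gamma(s,a)>0$, and write $D=D_{\mathcal E}(s,a)$. Let $X=w_{ik}(x_l)U_l$, whose mean is $m_{ik}=\langle w_{ik},f^*+R\rangle_\mu$. Since $m\ge n/3$ and $\kappa q/n\le\mathcal E$,

$$
\frac{\mathbb EX^2}m\le\frac{75\kappa D^2}n\le\frac{75\Gamma^2}q .
$$

For every real $y$ we have $e^{\mathrm{clip}_1(y)}\le1+y+y^2$. Applying this to $y=\pm tX/m$ and using independence gives

$$
\mathbb Ee^{\pm t(\hat m_{ik}-m_{ik})}\le\exp(75t^2\Gamma^2/q)=\exp\big(t(75\Gamma+300\beta\Gamma^2)\big).
$$

Let

$$
\Xi=\max_{i,k}|\hat m_{ik}-m_{ik}|,\qquad V=(\Xi-77\Gamma-300\beta\Gamma^2)_+ .
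$$

Because $\log(2M^2)\le2q\le2t\Gamma$, Markov's inequality and a union bound give $\mathbb P(V>y)\le e^{-ty}$ for all $y\ge0$. Since $2q\beta\le t/2$ and $q/t\le\Gamma$, it follows that

$$
\mathbb E\big(V^2e^{2\beta V}\big)^q\le\int_0^\infty y^{2q}\,te^{-ty/2}\,dy=2\,(2q)!\,(2/t)^{2q}\le(32\Gamma^2)^q. \tag{5}
$$

When $\Gamma=0$ the weights vanish, so $\Xi=V=0$ and the final bound in (5) still holds.

**Step 2: Error at one pair.** Choose $o$ with $r^*\in K_o$. Then

$$
\min_k(c_{ok}+\hat m_{ok})\le\bar r(s,a)\le\max_i(c_{io}+\hat m_{io}).
$$

Also $|\langle w_{ik},R\rangle_\mu|\le C_1D\sqrt{\mathcal E}\le C_1\Gamma$. By (3),

$$
|\bar r(s,a)-(r^*)^\circ(s,a)|\le(4+C_1)\Gamma+\Xi\le P+V,
$$

where $P=c_0(\Gamma+\beta\Gamma^2)$ and $c_0=\max\{81+C_1,300\}$. Thus $\xi=\hat r-(r^*)^\circ$ satisfies

$$
-2P-V\le\xi\le V .
$$

**Step 3: From rewards to the policy.** Let $\varphi(y)=\min\{y,y^2\}$. For $y,y'\ge0$,

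$$
\ell(y)\le y^2e^y/2,\qquad \ell(-y)\le\varphi(y),\qquad \varphi(y+y')\le4\varphi(y)+4y'^2 .
$$

If $\beta\Gamma\le1$, then $4\beta P\le8c_0\beta\Gamma$. Otherwise $4\beta P\le8c_0\beta^2\Gamma^2$. In both cases $\varphi(4\beta P)\le64c_0^2\beta^2\Gamma^2$. Since $\ell$ is convex and nonnegative,

$$
\ell(2\beta\xi)\le\ell(2\beta V)+\ell(-4\beta P-2\beta V)\le C\beta^2\big(\Gamma^2+V^2e^{2\beta V}\big).
$$

The function $\hat r$ is bounded, because $D_{\mathcal E}\le2B/\sqrt{\mathcal E}$ and $|\hat m_{ik}|\le m/(4\beta)$. Lemma A.2 therefore yields

$$
\mathrm{SubOpt}(\hat\pi)\le C\beta\big(\mathbb E_{d_0\times\pi^*}\Gamma^2+W\big),\qquad W=\mathbb E_{d_0\times\pi^*}\big[V^2e^{2\beta V}\big].
$$

The policy $\pi^*$ does not depend on the data. Minkowski's inequality and (5) thus give $(\mathbb EW^q)^{1/q}\le32\,\mathbb E_{d_0\times\pi^*}\Gamma^2$. By Markov's inequality, $W\le32e\,\mathbb E_{d_0\times\pi^*}\Gamma^2$ except with probability $e^{-q}\le\delta/2$.

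Finally, $\mathbb E_{d_0\times\pi^*}\Gamma^2\le2\mathcal ED^2_{\pi^*}(\mathcal E)+2\zeta^2$. Adding the failure probability of Lemma B.2 proves the theorem. ∎

### Proof of Theorem 4.5

Applying Lemma A.4 to each report in turn, we may assume randomized response. Below, $c>0$ is small depending only on $p$, and $n_p$ is then taken large. In cases (a), (b) and (c) respectively, set

$$
\eta=c\,\bar n^{-1/2},\qquad \eta=c\,(\bar n\log\bar n)^{-1/(p+2)},\qquad \eta=c\,\bar n^{-1/(p+2)} .
$$

Let $H=3e^8\bar n\eta^2$. We may assume $\eta\le1/2$, with $H\le0.03$ in case (a) and $1\le H\le\bar n$ in cases (b) and (c).

**Step 1: Construct the code.** In case (a), let $d=1$ and $\mathcal V=\{+1\}$.

In the other cases, put $\nu=1/(100H)$ and $N=\lceil50e^H\rceil\le e^{5H}$. Draw $N$ independent uniform sign vectors of length $d'=\lceil20H/\nu^2\rceil$. By Hoeffding's inequality, the probability that some pair has normalized inner product exceeding $\nu$ in absolute value is less than $N^2e^{-d'\nu^2/2}\le1$.

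Fix a good draw and append to each vector its negative. This gives a set $\mathcal V\subset\{\pm1\}^d$ of size $N$, with $d=2d'\le CH^3$, such that

$$
\textstyle\sum_s\mathbf v_s=0,\qquad |\langle\mathbf v,\mathbf v'\rangle|\le\nu d\quad\text{for distinct }\mathbf v,\mathbf v'\in\mathcal V .
$$

In all cases $d\le n^4\le e^\beta$.

**Step 2: Construct the instances.** Let $d_0$ be uniform on $d$ prompts. Each prompt has four responses, with reference probabilities

$$
\big(\tfrac12-e^{-\beta},\ \tfrac12-e^{-\beta},\ e^{-\beta},\ e^{-\beta}\big).
$$

Call the first two responses *common* and the last two *rare*. For $\theta\in[B-5,B-3]^d$ and $b\in[0,1]$, define

$$
r_{\theta,b}(s,\cdot)=\Big(\frac{B-3+\theta_s}2,\ \frac{B-3-\theta_s}2,\ B-1+b,\ B-1-b\Big)\in[0,B]^4 .
$$

Let $\theta^0\equiv B-4$ and $P_0=\sigma(B-4)\ge\sigma(1)$. Define $\theta^{\mathbf v}$ by $\sigma(\theta^{\mathbf v}_s)=P_0+P_0(1-P_0)\eta\mathbf v_s$. Explicitly,

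$$
\theta_s^{\mathbf v}-\theta_s^0=\log\big(1+(1-P_0)\eta\mathbf v_s\big)-\log\big(1-P_0\eta\mathbf v_s\big).
$$

As a function of $\eta\mathbf v_s\in[-\frac12,\frac12]$, the right side has derivative in $[\frac23,2]$. Hence

$$
\tfrac23\eta\le|\theta_s^{\mathbf v}-\theta_s^0|\le2\eta. \tag{6}
$$

In cases (b) and (c) the codewords sum to zero, so

$$
\frac1d\sum_s(\theta^{\mathbf v}_s-\theta^0_s)=\frac12\log\frac{1-(1-P_0)^2\eta^2}{1-P_0^2\eta^2}\in\big[\eta^2/5,\ \eta^2\big]. \tag{7}
$$

For the lower bound in (7), the middle expression is at least $(2P_0-1)\eta^2/2$, and $2\sigma(1)-1>0.4$.

Define

$$
b_1=\begin{cases}\sqrt\Lambda\;d^{-1}\sum_s(\theta_s^{\mathbf v}-\theta_s^0)&\text{in cases (a) and (b)},\\[2pt] \frac23\sqrt\Lambda\,\eta&\text{in case (c)}.\end{cases}
$$

This does not depend on $\mathbf v$. By (6) and (7), for some $c'>0$ depending only on $p$,

$$
c'\sqrt{\Lambda\mathsf R}\le b_1\le\sqrt{\Lambda\mathsf R}\le1/\beta. \tag{8}
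$$

The *null* reward is $r_{\theta^0,0}$, and the *alternatives* are $r_{\theta^{\mathbf v},b_1}$ for $\mathbf v\in\mathcal V$. In case (c), $\mathcal F$ consists of these rewards. In cases (a) and (b), $\mathcal F$ is their convex hull.

**Step 3: Verify concentrability.** Any two members of $\mathcal F$ satisfy

$$
(b-b')^2\le\Lambda\|\theta-\theta'\|_2^2/d .
$$

In cases (a) and (b) this follows from Cauchy–Schwarz, since $b=\sqrt\Lambda\,d^{-1}\sum_s(\theta_s-\theta_s^0)$ throughout the hull. In case (c) it follows from (6).

The difference of two rewards has $\pi_{\rm ref}$-mean zero at each prompt, and its squared norm is at least $\|\theta-\theta'\|_2^2/(8d)$. Therefore $D_0^2\le8\Lambda$ on rare responses and $D_0^2\le2d$ on common ones.

Every optimal policy gives the common responses total probability at most

$$
\frac{e^{\beta(B-3)}}{2e^{-\beta}e^{\beta(B-1)}}=\frac{e^{-\beta}}2 .
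$$

Hence $D^2_{\pi^*}\le8\Lambda+de^{-\beta}\le9\Lambda$.

**Step 4: Verify the entropy bound.** Covering $b$ to accuracy $u/2$ and $\theta$ to sup-norm accuracy $u$ covers $\mathcal F$ by balls of radius $u/2$. Choosing a member of $\mathcal F$ in each ball that meets it gives a $u$-net. It suffices to show that each of the two covers has log-size at most $u^{-p}/2$.

The cover of $b$ has log-size at most $\log\lceil b_1/u\rceil\le(2b_1/u)^p/p$. This is small enough because $b_1\le1/(4\log n)$.

For $\theta$, one point suffices when $u\ge2\eta$. For $u<2\eta$ we treat the cases separately.

- In case (a), the log-size is at most $\log\lceil\eta/u\rceil\le(2\eta/u)^p/p$.
- In case (b), apply Lemma A.3 with $w=4\eta$ and $k=\lceil16(\eta/u)^2\log(2d)\rceil$. Since $p\ge2$, the log-size is at most
$$
k\log(N+1)\le30H(2\eta/u)^p\log(2d)\le C2^pc^{p+2}u^{-p}.
$$
- In case (c), the log-size is at most $\log(N+1)\le6H(2\eta/u)^p\le C2^pc^{p+2}u^{-p}$.

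Each bound is at most $u^{-p}/2$ when $c$ is small.

**Step 5: The alternatives are hard to detect.** A rare response appears in the data with probability at most $4ne^{-\beta}\le0.1$. Condition on none appearing. This event has the same probability under every reward.

The two responses in a comparison now differ with probability $1/2$. When they differ, the null report favors response 1 with a probability $\tilde P\in[1-\alpha,\alpha]$. Since $\epsilon\le1$, we have $\tilde P(1-\tilde P)\ge1/6$. Alternative $\mathbf v$ changes this probability by $\gamma P_0(1-P_0)\eta\mathbf v_s$, and $P_0(1-P_0)\le e^{4-B}$.

The one-sample likelihood ratios $\mathcal L_{\mathbf v}$ against the null therefore satisfy

$$
0\le\mathbb E_0[\mathcal L_{\mathbf v}\mathcal L_{\mathbf v'}]=1+\frac{\gamma^2P_0^2(1-P_0)^2\eta^2}{2\tilde P(1-\tilde P)}\cdot\frac{\langle\mathbf v,\mathbf v'\rangle}d\le\exp\Big(\frac{H|\langle\mathbf v,\mathbf v'\rangle|}{nd}\Big).
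$$

For $n$ samples, the uniform mixture of the alternatives thus has $\chi^2$-divergence from the null at most

$$
\mathbb E_{\mathbf v,\mathbf v'}\exp\big(H|\langle\mathbf v,\mathbf v'\rangle|/d\big)-1,
$$

where $\mathbf v,\mathbf v'$ are independent and uniform on $\mathcal V$. In case (a) this equals $e^H-1\le0.04$. Otherwise it is at most $e^H/N+e^{0.01}-1\le0.04$.

The conditional total variation distance is therefore at most $\frac12\sqrt{0.04}=0.1$. The unconditional distance is at most $0.2$.

**Step 6: Reduce policy learning to testing.** Let $S(\pi)=\mathbb E_s[\pi(3|s)-\pi(4|s)]$. Under the null, $S(\pi^*)=0$. Under every alternative, (8) gives

$$
S(\pi^*)\ge(1-e^{-\beta}/2)\tanh(\beta b_1)\ge\beta b_1/2 .
$$

Consider the test that rejects the null when $S(\hat\pi)\ge\beta b_1/4$. By Step 5, its error probabilities under the null and under the mixture sum to at least $0.8$. Hence, for some $r^*\in\mathcal F$, we have $|S(\hat\pi)-S(\pi^*)|\ge\beta b_1/4$ with probability at least $0.4$.

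On that event, Lemma A.2, Pinsker's inequality, Jensen's inequality and (8) give

$$
\mathrm{SubOpt}(\hat\pi)\ge\frac{(S(\hat\pi)-S(\pi^*))^2}{2\beta}\ge\frac{\beta b_1^2}{32}\ge c_p\,\beta\Lambda\mathsf R .\qquad∎
$$
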